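\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bm,geometry}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bz{\bm{\zeta}}
\def\bn{\bm{n}}
\def\bA{\bm{A}}
\def\bM{\bm{M}}
\def\bS{\bm{S}}
\def\O{\Omega}
\def\LT{{L_2(\O)}}
\def\cH{\mathcal{H}}
\def\cT{\mathcal{T}}
\def\eps{\varepsilon}
\newcommand{\trinorm}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}

\begin{document}

\title[An Asymptotically Exact Preconditioner]{An asymptotically exact preconditioner for discontinuous Galerkin discretizations of a convection-dominated optimal control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One downwind sweep solves the upwind discontinuous Galerkin system for a transport equation. We ask whether two sweeps can do the same for the associated optimal control problem. We first study MINRES with the Pearson--Wathen preconditioner as the diffusion $\eps$ and the mesh size $h$ tend to zero. For constant coefficients, with one exceptional value of the reaction excluded, the limiting convergence is superlinear if and only if the data are supported on the longest streamlines. We then put a weight into one mass matrix of the preconditioner. Suppose that the effective reaction is bounded away from zero or that the exit time of the flow is Lipschitz. For each regularization parameter $\beta\le1$ there is exactly one nonnegative weight such that, for all fixed data, one application of the preconditioner with exact inner solves has an algebraic error that tends to zero with $\eps+h$. For a Lipschitz exit time this preconditioner is also robust in $\eps$, $\beta$ and $h$. If moreover the diffusion is negligible, the solution and the weight are smooth on pieces resolved by the mesh, and a downwind ordering exists, two sweeps attain the order $h^{k+1/2}$ of the discretization.
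\end{abstract}

\maketitle

\section{Introduction}

Let $\O\subset\mathbb{R}^2$ be a bounded convex polygon, $y_d\in\LT$ and $0<\beta\le1$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\LT$. The problem is to minimize $\frac12\|y-y_d\|^2+\frac\beta2\|u\|^2$ subject to
\begin{equation}\label{eq:state}
-\eps\Delta y+\bz\cdot\nabla y+\gamma y=u\quad\text{in }\O,\qquad y=0\quad\text{on }\partial\O.
\end{equation}
Here $\eps\le1$, $\bz\in[W^{1,\infty}(\O)]^2$, $\gamma\in L_\infty(\O)$, and the effective reaction satisfies
\[
\mu:=\gamma-\tfrac12\nabla\cdot\bz\ge0.
\]
Put $\nu=\beta^{1/2}$. With the control eliminated and the unknowns scaled as in \cite{LS}, the adjoint state and the state $p,y\in H^1_0(\O)$ solve
\begin{equation}\label{eq:opt}
\begin{aligned}
p+\nu(-\eps\Delta y+\bz\cdot\nabla y+\gamma y)&=g,\\
\nu(-\eps\Delta p-\nabla\cdot(\bz p)+\gamma p)-y&=f,
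\end{aligned}
\end{equation}
where $f=-\beta^{1/4}y_d$ and $g=0$. We allow general $f,g\in\LT$.

A discontinuous Galerkin (DG) method with mass matrix $\bM$ and stiffness matrix $\bA$ turns \eqref{eq:opt} into a saddle point system with Schur complement $\bS=\bM+\beta\bA^t\bM^{-1}\bA$. Liu and Simoncini \cite{LS} solve this system by MINRES with the preconditioner
\begin{equation}\label{eq:pw}
\operatorname{diag}(\bM,\widehat\bS_1),\qquad \widehat\bS_1=(\nu\bA+\bM)^t\bM^{-1}(\nu\bA+\bM),
\end{equation}
of Pearson and Wathen \cite{PW}. The eigenvalues of $\widehat\bS_1^{-1}\bS$ lie in $[\frac12,1]$.

\subsection{Sweeps for the state equation and for \eqref{eq:opt}}

Under a downwind ordering of the elements, $\bA$ is block triangular at $\eps=0$. One block Gauss--Seidel sweep is then a direct solver for the state equation \cite{LR,GK}, and two sweeps apply $\widehat\bS_1^{-1}$. This does not give a direct solver for \eqref{eq:opt}. At $\eps=10^{-9}$, between $11$ and $20$ MINRES iterations are reported in \cite{LS}. The counts also depend on the flow in a curious way. Under mesh refinement they fall from $14$ to $11$ when $\bz$ is parallel to a side of the unit square, and they rise from $13$ to $20$ when $\bz$ is diagonal \cite[Tables 6, 10 and 14]{LS}.

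This suggests the following question. \emph{What is left for the outer iteration to do in the convective limit, and can the diagonal blocks of the two sweeps be changed so that nothing is left?}

\subsection{Earlier work}

The analyses of preconditioners in \cite{PW,MST,LS} give spectral equivalence bounds, and hence upper bounds on the number of iterations. Other discretizations of \eqref{eq:opt} have since been studied in \cite{JLL,BLLZ}. Superlinear convergence of Krylov methods for compact perturbations is classical \cite{Winther,HS}, and it has been applied to elliptic control problems \cite{AK}. The solution operator of \eqref{eq:state} loses its compactness in the limit $\eps\to0$, so these results do not describe that limit.

Decoupling an optimality system by a Riccati operator is also classical \cite{Lions}, and Riccati recursions are a standard way to factor the optimality systems of discrete time control \cite{RWR}. For partial differential equations the Riccati operator is usually nonlocal, and its discretization is dense. For a class of first order hyperbolic equations on an interval it is known to be a multiplication operator \cite{AFFW}. Our construction rests on this fact from control theory. We have not seen it used to precondition \eqref{eq:opt}. The difficulty is that physical and numerical diffusion couple the streamlines, so that the factorization is no longer exact.

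\medskip
We answer both parts of the question. Put $\delta=\eps+h$. The limit $\delta\to0$ is taken with $\beta$, $f$ and $g$ fixed and with no relation between $\eps$ and $h$. The single equations inside the preconditioners are solved exactly. Remark \ref{rem:sweep} covers Gauss--Seidel sweeps.

First, let $\bz\ne0$ and $\gamma$ be constant, with $\nu\gamma\ne(\sqrt5-1)/4$. We show that the MINRES residuals for \eqref{eq:pw} have limits $r_n$, which decay superlinearly exactly when the data vanish off the longest streamlines (Theorem \ref{thm:dich}). For a constant target we obtain sharp rates (Theorem \ref{thm:rates}):
\[
\begin{array}{ll}
r_n^{1/n}\approx 1/n&\text{if $\O$ is a parallelogram with two sides parallel to $\bz$},\\[1ex]
r_n^{1/n}\to\rho\in(0,1)\quad&\text{if at most one side of $\O$ is parallel to $\bz$}.
\end{array}
\]

Second, let $\bM_\kappa$ be the mass matrix with a weight $\kappa$, and consider
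\begin{equation}\label{eq:new}
\widehat\bS_\kappa=(\nu\bA+\bM_\kappa)^t\bM^{-1}(\nu\bA+\bM_\kappa).
\end{equation}
Since $\bM_\kappa$ is block diagonal, the factors have the same block pattern as those of $\widehat\bS_1$. Let $\tau(x)$ be the time that the flow needs to leave $\O$ from $x$. We assume one of the following conditions:
\begin{itemize}
\item[(A)] $\mu\ge\gamma_0>0$;
\item[(B)] $\tau$ is finite and Lipschitz on $\O$.
\end{itemize}
Condition (A) is the assumption of \cite{LS}, and it allows closed streamlines and stagnation points. Condition (B) holds for every constant $\bz\ne0$. We prove that there is exactly one weight $\kappa\ge0$ for which a single application of $\widehat\bS_\kappa^{-1}$ solves the discrete problem up to an error $o(1)$ as $\delta\to0$, for all data (Theorem \ref{thm:exact}). For $\mu=0$ it is
\begin{equation}\label{eq:tanh}
\kappa=\tanh(\tau/\beta^{1/2}).
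\end{equation}
Under (B), $\widehat\bS_\kappa$ is spectrally equivalent to $\bS$ uniformly in $\eps$, $\beta$ and $h$ (Theorem \ref{thm:robust}). For negligible diffusion and sufficiently regular $p$, $y$ and $\kappa y$, one application then attains the order of the DG method (Theorem \ref{thm:acc}).

Section \ref{sec:cont} treats the limit problem and constructs $\kappa$. Section \ref{sec:disc} connects the DG operators with their limits. The two groups of results are proved in Sections \ref{sec:minres} and \ref{sec:exact}, and Section \ref{sec:concl} discusses their scope.

Constants $c,C>0$ never depend on $\eps$ or $h$. We write $a\lesssim b$ for $a\le Cb$, and $a\approx b$ for a two-sided bound. In Theorems \ref{thm:robust} and \ref{thm:acc} the constants are also independent of $\beta$ and of $f,g$.

\section{Continuous Problem}\label{sec:cont}

\subsection{The convective limit}

Extend $\bz$ to a bounded Lipschitz field on $\mathbb{R}^2$ with flow $X_t$. For $x\in\O$ let
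\[
\tau(x)=\inf\{t>0:X_tx\notin\O\},\qquad \tau_-(x)=\inf\{t>0:X_{-t}x\notin\O\},
\]
with values in $(0,\infty]$. Let $\Gamma_\pm$ consist of the boundary points, other than vertices, where $\pm\bz\cdot\bn>0$. The rest $\Gamma_0$ of the boundary is compact. Define
\begin{equation}\label{eq:semi}
(U_tv)(x)=1_{\{t<\tau_-(x)\}}\,e^{-\int_0^t\gamma(X_{-s}x)\,ds}\,v(X_{-t}x).
\end{equation}
For $\phi\in L_\infty(\O)$, Liouville's formula gives
\begin{equation}\label{eq:liou}
(\phi\,U_tv,U_tz)=\int_\O 1_{\{t<\tau(x)\}}\,e^{-2\int_0^t\mu(X_sx)\,ds}\phi(X_tx)\,v(x)z(x)\,dx.
\end{equation}
Thus $U_t$ is a strongly continuous contraction semigroup on $\LT$ (cf.\ \cite{Bardos}). Let $-A$ be its generator, $L=\nu A$ and $G=(L+I)^{-1}$.

We use a few standard consequences of \eqref{eq:semi}. The adjoint $A^*$ is obtained by replacing $(\bz,\gamma)$ with $(-\bz,\gamma-\nabla\cdot\bz)$, which leaves $\mu$ unchanged. The domain $D(A)$ does not depend on $\gamma$ and contains $H^1_0(\O)$, and $Av=\bz\cdot\nabla v+\gamma v$ in the sense of distributions. A function in $D(A)\cap H^1(\O)$ vanishes on $\Gamma_-$, by Green's formula with test functions supported near a point of $\Gamma_-$.

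The limit of \eqref{eq:opt} is
\begin{equation}\label{eq:limit}
p+Ly=g,\qquad L^*p-y=f.
\end{equation}
After a change of sign in the second equation, its operator is the identity plus a skew-adjoint operator. Hence \eqref{eq:limit} is uniquely solvable.

\begin{lemma}\label{lem:core}
Let $\mathcal D$ be the space of Lipschitz functions in $D(A)$ that vanish near $\Gamma_-\cup\Gamma_0$. Then $\mathcal D$ is dense in $D(A)$ in the graph norm.
\end{lemma}

\begin{proof}
We may take $\gamma$ to be a constant so large that $\mu\ge1$. Then $\|U_1\|<1$, $A$ is boundedly invertible, and it suffices to show that $A\mathcal D$ is dense in $\LT$.

The compact set $Z=\{X_sa:a\in\Gamma_0,\ |s|\le1\}$ has measure zero. Indeed, $(a,s)\mapsto X_sa$ is Lipschitz for $a$ on a side of $\O$. At a point of differentiability where $\bz(a)$ is tangent to that side, its two partial derivatives are linearly dependent. The area formula gives $|Z|=0$.

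Let $\phi\in C_c^\infty(\O\setminus Z)$ and $(x,s)\in\overline\O\times[0,1]$. If $X_{-s}x\notin\operatorname{supp}\phi$, or if the orbit $\{X_{-t}x:0\le t\le s\}$ leaves $\overline\O$, then $U_s\phi(x)$ vanishes near $(x,s)$. Otherwise the orbit avoids $\Gamma_0$, and it cannot cross $\Gamma_\pm$. It therefore lies in $\O$ for $0<t\le s$, and $x\in\O\cup\Gamma_+$. In this case $U_s\phi(x)=e^{-\gamma s}\phi(X_{-s}x)$ near $(x,s)$.

By compactness and the convexity of $\O$, the functions $U_s\phi$, $0\le s\le1$, are uniformly Lipschitz and vanish in a common neighborhood of $\Gamma_-\cup\Gamma_0$. So $v=\int_0^1U_s\phi\,ds$ belongs to $\mathcal D$, and $Av=(I-U_1)\phi$. These functions are dense because $I-U_1$ is invertible.
\end{proof}

\subsection{The Riccati weight}

The weight solves $-\nu\bz\cdot\nabla\kappa+2\nu\mu\kappa+\kappa^2=1$ along the streamlines, with $\kappa=0$ at their exit points. We construct it in integral form, since it may be discontinuous across streamlines.

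\begin{lemma}\label{lem:ric}
There is a measurable function $\kappa$ with
\begin{equation}\label{eq:kbound}
c\min(1,\tau/\nu)\le\kappa\le1,
\end{equation}
where $c$ depends only on $\|\mu\|_\infty$, such that $\kappa D(L)\subset D(L^*)$ and
\begin{equation}\label{eq:ric}
L^*(\kappa v)+\kappa Lv+\kappa^2v=v\qquad\forall v\in D(L).
\end{equation}
In particular $\|(L+\kappa)v\|^2=\|Lv\|^2+\|v\|^2$. If $(p,y)$ solves \eqref{eq:limit}, then $w=p-\kappa y$ satisfies
\begin{equation}\label{eq:dec}
(L^*+\kappa)w=f+\kappa g,\qquad (L+\kappa)y=g-w.
\end{equation}
\end{lemma}

\begin{proof}
Consider the fixed point equation
\[
\kappa(x)=\frac1\nu\int_0^{\tau(x)}e^{-2t/\nu-2\int_0^t\mu(X_sx)\,ds}\,\phi(X_tx)\,dt,\qquad \phi=1+2\kappa-\kappa^2.
\]
On functions with values in $[0,1]$, the right-hand side is increasing in $\kappa$ and takes values in $[0,1]$. Monotone iteration from $0$ gives a solution, and \eqref{eq:kbound} follows from $\phi\ge1$ and $\nu\le1$. By \eqref{eq:liou},
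\[
(\kappa v,z)=\frac1\nu\int_0^\infty e^{-2t/\nu}(\phi\,U_tv,U_tz)\,dt.
\]
For $v,z\in D(L)$ we integrate the derivative of $e^{-2t/\nu}(\phi\,U_tv,U_tz)$ over $(0,\infty)$ and find
\[
(\phi v,z)=(\kappa(L+I)v,z)+(\kappa v,(L+I)z).
\]
This is \eqref{eq:ric}. The remaining statements follow by substitution.
\end{proof}

\begin{remark}\label{rem:explicit}
If $\mu$ is constant, the iterates depend on $x$ only through $\tau$, and solving the scalar Riccati equation gives
\[
\kappa=\big(\nu\mu+\alpha\coth(\alpha\tau/\nu)\big)^{-1},\qquad \alpha=(1+\beta\mu^2)^{1/2}.
\]
For $\mu=0$ this is \eqref{eq:tanh}. Under (B) it implies $\|\nabla\kappa\|_\infty\lesssim1/\nu$. For constant $\bz\ne0$, the functions $\tau$ and $\tau_-$ are minima of finitely many affine functions, so (B) holds.
\end{remark}

\section{Discrete Problem}\label{sec:disc}

\subsection{Discontinuous Galerkin methods}

Let $\cT_h$, $h\le1$, be a shape regular and quasi-uniform family of triangulations. Let $V_h$ be the space of discontinuous piecewise polynomials of a fixed degree $k\ge1$, and $\pi_h$ the $L_2$ projection onto $V_h$. Each edge $e$ has length $h_e$ and a fixed unit normal $\bn$, which points outward on $\partial\O$. The jump $[v]$ is the trace behind $\bn$ minus the trace ahead of it. Traces from outside $\O$ are zero.

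For $0\le\eps\le1$ we use the interior penalty and upwind form $a_h=\eps\sum_Ts_T+a_h^{\rm ar}$ of \cite{LS}, written element by element:
\begin{align*}
s_T(u,v)&=(\nabla u,\nabla v)_T+\sum_{e\subset\partial T}\alpha_e\int_e\Big(\frac{\sigma}{h_e}[u][v]-\bn\cdot\nabla u|_T\,[v]-\bn\cdot\nabla v|_T\,[u]\Big),\\
a_h^{\rm ar}(u,v)&=\sum_T\Big((\bz\cdot\nabla u+\gamma u,v)_T+\int_{\partial_-T}|\bz\cdot\bn|\,(u|_T-u^{\rm up})\,v|_T\Big).
\end{align*}
Here $\alpha_e=\frac12$ on interior edges and $\alpha_e=1$ on boundary edges, $\partial_-T$ is the inflow part of $\partial T$, and $u^{\rm up}$ is the trace from outside $T$. As usual, $\sigma$ is so large that $s_T(v,v)\approx\|\nabla v\|_T^2+h^{-1}\|[v]\|^2_{\partial T}$ on $V_h$. Transposing $a_h$ again amounts to replacing $(\bz,\gamma)$ with $(-\bz,\gamma-\nabla\cdot\bz)$.

Define $L_h:V_h\to V_h$ by $(L_hu,v)=\nu a_h(u,v)$. The discrete problem is
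\begin{equation}\label{eq:disc}
p_h+L_hy_h=\pi_hg,\qquad L_h^*p_h-y_h=\pi_hf.
\end{equation}
Since $\|p_h\|^2+\|y_h\|^2=(g,p_h)-(f,y_h)$, its solution operator has norm at most one.

\subsection{The properties of $a_h(\cdot,\cdot)$}

Let $\widetilde T$ be the union of $T$ and its edge neighbors, and put
\[
|v|_T^2=\eps\|\nabla v\|_T^2+\int_{\partial T}\Big(|\bz\cdot\bn|+\frac\eps h\Big)[v]^2,\qquad |v|_h^2=\sum_T|v|_T^2.
\]
For Lipschitz $\psi$ and $v\in V_h$, integration by parts gives
\begin{equation}\label{eq:wid}
a_h^{\rm ar}(v,\psi v)=\int_\O\big(\mu\psi-\tfrac12\bz\cdot\nabla\psi\big)v^2+\frac12\sum_e\int_e|\bz\cdot\bn|\psi[v]^2.
\end{equation}
In particular,
\begin{equation}\label{eq:coer}
a_h(v,v)\ge(\mu v,v)+c|v|_h^2.
\end{equation}
For $u\in H^1(\O)$ and $\xi=u-\pi_hu$ we also have (cf.\ \cite[Lemma 2.30]{DE})
\begin{equation}\label{eq:bdd}
|a_h^{\rm ar}(\xi,v)|+|a_h^{\rm ar}(v,\xi)|\lesssim\sum_T\big(\|\xi\|_T\|v\|_T+\|\xi\|_{\partial T}|v|_T\big).
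\end{equation}
To see this, put the derivative on $v$, subtract the mean of $\bz$ on each element, and use $\xi\perp V_h$ and an inverse inequality. The argument also applies when $u$ is only piecewise $H^1$.

Projected weighted test functions are a standard tool for these methods \cite{Guzman,AM}. We need the following version.

\begin{lemma}\label{lem:weight}
Let $\psi\ge0$ have Lipschitz constant $\Lambda$, and let $\psi_T=\min_{\overline T}\psi$. For $v\in V_h$,
\begin{equation}\label{eq:super}
|\pi_h(\psi v)-\psi_Tv|_T\lesssim\Lambda\delta^{1/2}\|v\|_{\widetilde T},
\end{equation}
and
\begin{equation}\label{eq:wcoer}
\begin{aligned}
a_h(v,\pi_h(\psi v))\ge{}&\int_\O\big(\mu\psi-\tfrac12\bz\cdot\nabla\psi\big)v^2+c\sum_T\psi_T|v|_T^2\\
&-C\Lambda\big(\delta^{1/2}|v|_h+h\|v\|\big)\|v\|.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The function $z=\pi_h((\psi-\psi_T)v)$ satisfies $\|z\|_{\widetilde T}\lesssim\Lambda h\|v\|_{\widetilde T}$. Inverse inequalities give $|z|_T\lesssim\delta^{1/2}h^{-1}\|z\|_{\widetilde T}$, which proves \eqref{eq:super}. It follows that
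\[
\eps s_T(v,\pi_h(\psi v))\ge\eps\psi_Ts_T(v,v)-C\Lambda\delta^{1/2}|v|_T\|v\|_{\widetilde T}.
\]
For $\xi=\psi v-\pi_h(\psi v)$ we have $\|\xi\|_T+h^{1/2}\|\xi\|_{\partial T}\lesssim\Lambda h\|v\|_T$. Now \eqref{eq:wcoer} follows from \eqref{eq:wid} and \eqref{eq:bdd}.
\end{proof}

\subsection{Convergence to the convective limit}

Let $G_h=(L_h+I)^{-1}\pi_h$. By \eqref{eq:coer}, $G_h$ and $I-G_h$ are contractions on $\LT$, as are $G$ and $I-G$. The energy of the outflow layer need not tend to zero, so we compare $G_h$ and $G$ with a weight that vanishes where the layer sits.

\begin{lemma}\label{lem:rate}
Let $\psi\gtrsim\operatorname{dist}(\cdot,\partial\O)$ be Lipschitz, and suppose that $\lambda\psi-\frac12\bz\cdot\nabla\psi\ge c_0>0$ a.e.\ for some $\lambda\ge1$. If $u\in D(A)$ is Lipschitz and $\psi u=0$ on $\partial\O$, then
\[
\|G_h(L+I)u-u\|\le C\delta^{1/2}\|u\|_{W^{1,\infty}(\O)},
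\]
where $C$ does not depend on $u$.
\end{lemma}

\begin{proof}
Let $\|u\|_{W^{1,\infty}(\O)}=1$ and $\tilde u=u\min(1,\psi/\delta)\in H^1_0(\O)$. The two functions differ only on $\{\psi<\delta\}$. This set has measure $O(\delta)$, and $\psi\lesssim\delta$ on every patch $\widetilde T$ that meets it. Hence
\begin{equation}\label{eq:cut}
\|u-\tilde u\|\lesssim\delta^{1/2},\qquad\|\nabla\tilde u\|\lesssim\delta^{-1/2},\qquad\sum_T\psi_T\|\nabla\tilde u\|^2_{\widetilde T}\lesssim1.
\end{equation}
Since $\tilde u$ has no jumps, standard projection estimates give $|\pi_h\tilde u|_T\lesssim\delta^{1/2}\|\nabla\tilde u\|_{\widetilde T}$.

Define $u_h\in V_h$ by $a_h(u_h,v)+\lambda(u_h,v)=((A+\lambda)u,v)$ for all $v\in V_h$, and let $z=u_h-\pi_h\tilde u$. By \eqref{eq:coer} and \eqref{eq:cut}, $\|z\|+|z|_h\lesssim1$. For $v\in V_h$,
\[
a_h(z,v)+\lambda(z,v)=((A+\lambda)(u-\tilde u),v)+a_h^{\rm ar}(\tilde u-\pi_h\tilde u,v)-\eps\sum_Ts_T(\pi_h\tilde u,v).
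\]
Take $v=\pi_h(\psi z)$ and put $N^2=\sum_T\psi_T|z|_T^2$. By \eqref{eq:wcoer}, the left-hand side is at least $c_0\|z\|^2+cN^2-C\delta^{1/2}\|z\|$.

The first term on the right is $O(\delta^{1/2}\|z\|)$, because $\|(A+\lambda)(u-\tilde u)\|\lesssim\delta^{-1/2}$ and $\|v\|_T\lesssim\delta\|z\|_T$ on the elements involved. By \eqref{eq:bdd}, \eqref{eq:super} and \eqref{eq:cut}, the other two terms are bounded by
\[
C\sum_T\|\nabla\tilde u\|_{\widetilde T}\big(\delta^{1/2}\psi_T|z|_T+\delta\|z\|_{\widetilde T}\big)\lesssim\delta^{1/2}(N+\|z\|).
\]
Thus $\|z\|\lesssim\delta^{1/2}$, and so $\|u-u_h\|\lesssim\delta^{1/2}$. Finally,
\[
(L_h+I)u_h=\pi_h(L+I)u+(\nu\lambda-1)\pi_h(u-u_h),
\]
which gives $\|u_h-G_h(L+I)u\|\lesssim\delta^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:strong}
As $\delta\to0$, $G_h\to G$ and $G_h^*\to G^*$ strongly on $\LT$.
\end{lemma}

\begin{proof}
Let $u\in\mathcal D$. Choose a smooth function $\chi\ge0$ on $\mathbb R^2$ that is positive on $\Gamma_-\cup\Gamma_0$ and vanishes on the support of $u$. Put $\psi=\operatorname{dist}(\cdot,\partial\O)+\chi$, so that $\psi u=0$ on $\partial\O$. The zero set of $\psi$ is a compact subset of $\Gamma_+$, on which $\nabla\chi=0$. Hence $-\bz\cdot\nabla\psi\ge c$ near this set, while $\psi\ge c$ elsewhere. Lemma \ref{lem:rate} applies with a large $\lambda$.

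This proves convergence on $(L+I)\mathcal D$, which is dense by Lemma \ref{lem:core}. As $\|G_h\|\le1$, it holds everywhere. Reversing the flow gives the statement for the adjoints.
\end{proof}

\section{Convergence Analysis of MINRES}\label{sec:minres}

Splitting the preconditioner \eqref{eq:pw} symmetrically turns \eqref{eq:disc} into a system with the self-adjoint operator and right-hand side
\[
\cH_h=\begin{pmatrix}I&I-G_h\\ I-G_h^*&-G_h^*G_h\end{pmatrix},\qquad b_h=\begin{pmatrix}\pi_hg\\ G_h^*f\end{pmatrix}.
\]
With zero initial guess, the $n$th MINRES residual in the norm that the method minimizes is
\[
r_{n,h}=\min\{\|P(\cH_h)b_h\|:\deg P\le n,\ P(0)=1\}.
\]
Define $\cH$, $b$ and $r_n$ in the same way from $G$, $g$ and $f$. These operators have norm at most $2$. Their inverses are bounded by an absolute constant, since the Schur complement satisfies $G^*G+(I-G)^*(I-G)\ge\frac12I$, and likewise for $G_h$.

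\begin{lemma}\label{lem:res}
For every $n$, $r_{n,h}\to r_n$ as $\delta\to0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:strong}, $\cH_h^jb_h\to\cH^jb$ for each $j$, so $\limsup r_{n,h}\le r_n$. If $b,\dots,\cH^nb$ are linearly dependent, then $r_n=0$ because $\cH$ is invertible. Otherwise the Gram matrices converge to a positive definite matrix, and the minima converge.
\end{proof}

\subsection{The spectrum on one streamline}

For the rest of this section we assume that
\begin{equation}\label{eq:const}
\bz\ne0\text{ and }\gamma\ge0\text{ are constant},\qquad q:=\nu\gamma\ne\tfrac14(\sqrt5-1).
\end{equation}
The streamlines are parallel chords, which we label by a crosswind coordinate $\xi$. On each chord we use the variable $s=\tau_-/\nu\in(0,\ell(\xi))$. The function $\ell$ is concave and piecewise affine. Let $\O_*$ be the union of the chords on which it takes its maximal value $\ell_*$. Then $\O_*=\O$ exactly when $\O$ is a parallelogram with two sides parallel to $\bz$. Outside $\O_*$ the slopes of $\ell$ are nonzero.

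On a chord, $L=\partial_s+q$ with the condition $y(0)=0$. Thus $\cH$ acts chord by chord as an operator $\cH(\ell)$ on $L_2(0,\ell)^2$. Put $\varphi_\pm=\frac12(1\pm\sqrt5)$ and $d(\lambda)=1+\lambda-\lambda^2$. For real $\lambda\ne\varphi_\pm$ let
\[
\omega^2=\frac{(\lambda-1)(1+\lambda+2q\lambda)}{d(\lambda)}-q^2,\qquad\theta=\frac{\lambda(\lambda-1)}{d(\lambda)}-q,
\]
and define the real analytic function
\[
F(\lambda,\ell)=\cos\omega\ell-\theta\,\frac{\sin\omega\ell}{\omega}.
\]

\begin{lemma}\label{lem:fiber}
The operator $\cH(\ell)$ has an orthonormal basis of eigenvectors. Its eigenvalues are the solutions $\lambda\neq\varphi_\pm$ of $F(\lambda,\ell)=0$, with eigenvectors
\[
\big((\lambda-1)^{-1}Ly,\ (L+I)y\big),\qquad y(s)=\omega^{-1}\sin\omega s.
\]
If the positive and the negative eigenvalues $\lambda_j^\pm$ are ordered by decreasing distance to $\varphi_\pm$, then $|\lambda_j^\pm-\varphi_\pm|\le C_\ell\, j^{-2}$. The zero set of $F$ is a countable union of graphs $\ell=\ell_i(\lambda)$ of nonconstant analytic functions on intervals.
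\end{lemma}

\begin{proof}
On a chord, $G$ and $G^*$ map $H^j$ to $H^{j+1}$. Moreover $\partial_s(G+G^*)=(1+q)(G^*-G)$, so $G+G^*$ maps $L_2$ to $H^2$. With $W=G^*G$,
\[
d(\cH(\ell))=\begin{pmatrix}G+G^*-GG^*&(I-G)W\\ W(I-G^*)&G+G^*-2W-W^2\end{pmatrix}.
\]
Every entry maps $L_2(0,\ell)$ boundedly to $H^2(0,\ell)$, so the singular values are $O(j^{-2})$. This gives the eigenbasis and the decay estimate.

Write an eigenvector as $(p,(L+I)y)$. The eigenvalue equations are
\[
Ly=(\lambda-1)p,\qquad (p,Lv)-(y,v)=\lambda((L+I)y,(L+I)v)\quad\forall v\in D(L).
\]
Since $L$ is bijective on a chord, $y\ne0$ and $\lambda\ne1$. We eliminate $p$ and use $(Ly,v)+(y,Lv)=2q(y,v)+y(\ell)v(\ell)$ to obtain
\[
d(\lambda)(Ly,Lv)=(\lambda-1)(1+\lambda+2q\lambda)(y,v)+\lambda(\lambda-1)y(\ell)v(\ell).
\]
If $d(\lambda)=0$, this forces $1+\lambda+2q\lambda=0$, which \eqref{eq:const} excludes. Otherwise we insert $(Ly,Lv)=(y',v')+q^2(y,v)+qy(\ell)v(\ell)$ and get the equivalent problem
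\[
-y''=\omega^2y,\qquad y(0)=0,\qquad y'(\ell)=\theta y(\ell).
\]
It has a nonzero solution exactly when $F(\lambda,\ell)=0$. Note that $F(1,\ell)=e^{q\ell}\neq0$.

As a function of $\ell$, $F$ is a nonzero solution of a second order linear differential equation, so its zeros are simple. The implicit function theorem gives the graphs. None is constant, because each $\cH(\ell)$ has only countably many eigenvalues.
\end{proof}

\subsection{Linear and superlinear convergence}

Let $\mathfrak m$ be the spectral measure of $\cH$ and $b$, so that $\|P(\cH)b\|^2=\int P^2\,d\mathfrak m$. We use the Remez inequality \cite[Theorem 5.1.1]{BE}. For an interval $J$, a measurable set $B\subset J$ of positive measure and $\deg P\le n$, it states that
\[
\max_J|P|\le\mathsf T_n(2|J|/|B|-1)\sup_B|P|,
\]
where the Chebyshev polynomial satisfies $\mathsf T_n(x)\le(x+\sqrt{x^2-1})^n$ for $x\ge1$. Suppose that the absolutely continuous part of $\mathfrak m$ has density at least $c_B>0$ on $B$, and let $0<\eta<|B|$. Then $|P|\le(c_B\eta)^{-1/2}\|P(\cH)b\|$ on $B$ outside a set of measure at most $\eta$. Therefore
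\begin{equation}\label{eq:remez}
\max_J|P|\le(c_B\eta)^{-1/2}\,\mathsf T_n\Big(\frac{2|J|}{|B|-\eta}-1\Big)\|P(\cH)b\|.
\end{equation}

\begin{theorem}\label{thm:dich}
Assume \eqref{eq:const}, and fix $\beta$ and $f,g\in\LT$.
\begin{itemize}
\item[(i)] If $f=g=0$ a.e.\ outside $\O_*$, then $r_n\le(C/n)^nr_0$ for $n\ge1$.
\item[(ii)] Otherwise $r_n\ge C^{-n-1}$ for all $n$.
\item[(iii)] In case {\rm(ii)}, suppose that $f,g$ are Lipschitz and that no side of $\O$ is parallel to $\bz$. Then $r_{n,h}\ge\frac12r_n$ for small $\delta$ and $n\le c|\log\delta|$. Hence, for any fixed $a>0$, MINRES needs at least $c_a|\log\delta|$ iterations to reach a residual $O(\delta^a)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Only $\cH(\ell_*)$ is involved. Take
\[
P(\lambda)=\prod_{j=1}^m(1-\lambda/\lambda_j^+)(1-\lambda/\lambda_j^-).
\]
At an eigenvalue that is not a root, the $j$th factor of the same sign is $O(j^{-2})$ and the other factors are bounded. Thus $r_{2m+1}\le r_{2m}\le C^m(m!)^{-2}r_0$.

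(ii) Let $N\subset\mathbb{R}$ be a null set. The lengths $\ell$ for which $\cH(\ell)$ has an eigenvalue in $N$ form the null set $\bigcup_i\ell_i(N)$. Outside $\O_*$ these lengths occur only on a null set of chords. So the part of $\mathfrak m$ that comes from $\O\setminus\O_*$ is absolutely continuous. It is nonzero, since $G^*$ is injective on each chord. Now \eqref{eq:remez} with $J=[-2,2]$ gives
\begin{equation}\label{eq:lower}
\max_{[-2,2]}|P|\le C^{n+1}\|P(\cH)b\|\qquad\text{for }\deg P\le n,
\end{equation}
and the claim follows from $P(0)=1$.

(iii) We have
\[
Gv(x)=\frac1\nu\int_0^{\tau_-(x)}e^{-(\gamma+1/\nu)t}v(x-t\bz)\,dt.
\]
Thus $G$ is bounded on $W^{1,\infty}(\O)$. Every side is an inflow or an outflow side, so $\tau\,Gv=0$ on $\partial\O$. Lemma \ref{lem:rate} with $\psi=\tau$ gives $\|(G_h-G)v\|\lesssim\delta^{1/2}\|v\|_{W^{1,\infty}(\O)}$. The same holds for the adjoints, and induction yields $\|\cH_h^jb_h-\cH^jb\|\le C^{j+1}\delta^{1/2}$.

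The absolute values of the coefficients of $P$ sum to at most $C^n\max_{[-2,2]}|P|$. By \eqref{eq:lower},
\[
\|P(\cH_h)b_h-P(\cH)b\|\le C^{n+1}\delta^{1/2}\|P(\cH)b\|,
\]
and the factor on the right is at most $\frac12$ in the stated range.
\end{proof}

For a constant target we can determine the rates. Let $E$ be the union of the spectra of $\cH(\ell)$ for $0<\ell\le\ell_*$. Its asymptotic convergence factor (cf.\ \cite{DTT}) is
\[
\rho(E)=\lim_{n\to\infty}\Big(\min_{\deg P\le n,\ P(0)=1}\ \sup_E|P|\Big)^{1/n}.
\]
The limit exists by submultiplicativity. It depends only on $\ell_*$ and $q$.

\begin{theorem}\label{thm:rates}
Assume \eqref{eq:const}. Let $g=0$ and let $f$ be a nonzero constant.
\begin{itemize}
\item[(i)] If $\O_*=\O$, then $r_n^{1/n}\approx1/n$.
\item[(ii)] If at most one side of $\O$ is parallel to $\bz$, then $E$ consists of one negative and one positive compact interval, and $r_n^{1/n}\to\rho(E)\in(0,1)$.
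\end{itemize}
\end{theorem}

\begin{proof}
On a chord, the inner product of $b$ with the eigenvector in Lemma \ref{lem:fiber} is
\begin{equation}\label{eq:coef}
f\int_0^\ell y\,ds=f\,\frac{1-\cos\omega\ell}{\omega^2}.
\end{equation}
It could vanish only if $\omega\ell$ were a nonzero multiple of $2\pi$, but then $F=1$. So every eigenvalue is present in $b$.

(i) Only the lower bound remains. Near $\varphi_\pm$, the function $\lambda\mapsto\omega^{-2}$ is analytic with a simple zero, and $|\theta|\approx|\omega^2|$. On the side where $\omega^2>0$, the function $F(\cdot,\ell_*)$ therefore changes sign between $\omega\ell_*=(j-\frac14)\pi$ and $\omega\ell_*=(j+\frac14)\pi$ for all large $j$.

For large $m$, choose one such eigenvalue near each of $\varphi_\pm$ for every odd $j\in(2m,4m)$. This gives $2m$ nodes. Two nodes of the same sign with indices $i,j$ are at least $c|i-j|m^{-3}$ apart. The eigenvectors have bounded norm and $\cos\omega\ell_*<0$, so \eqref{eq:coef} gives $|P|\lesssim m^2\|P(\cH)b\|$ at each node. The Lagrange basis polynomials of the nodes are bounded at $0$ by
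\[
C^m\max_{1\le i\le m}\frac{m^{3(m-1)}}{(i-1)!\,(m-i)!}\le (Cm)^{2m}.
\]
Interpolating $P(0)=1$ gives $r_{2m-1}\ge(c/m)^{2m}$. The claim follows because $r_n$ is nonincreasing.

(ii) Now $\ell(\xi)$ tends to zero at one end, so the distribution of the chord lengths has a positive density on $(0,\ell_*)$. After rescaling to $L_2(0,1)^2$, the family $\cH(\ell)$ is norm continuous on $[0,\ell_*]$, and $\cH(0)$ has the spectrum $\{\varphi_\pm\}$. The spectra vary continuously in the Hausdorff distance. Hence $E$ is compact, and every nonempty relatively open and closed subset of $E$ contains $\varphi_+$ or $\varphi_-$. Since $0\notin E$, the set $E$ consists of two intervals. Neither is a point, by the construction in (i).

Let $N\subset E\setminus\{\varphi_\pm\}$ be a Borel set with $\mathfrak m(N)=0$. By \eqref{eq:coef}, the lengths $\ell\le\ell_*$ for which $\cH(\ell)$ has an eigenvalue in $N$ form a null set $Y$. Then $N\subset\bigcup_i\ell_i^{-1}(Y)$ is null, because the $\ell_i$ are analytic and nonconstant. So the density of $\mathfrak m$ is positive a.e.\ on $E$.

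Apply \eqref{eq:remez} to each interval $J$ of $E$, with $|B|-\eta$ arbitrarily close to $|J|$. For every $t>1$ this gives
\[
\max_E|P|\le C_t\,t^n\|P(\cH)b\|\le C_t\,t^n\|b\|\max_E|P|.
\]
Hence $r_n^{1/n}\to\rho(E)$. The limit is positive by Theorem \ref{thm:dich}(ii), and the polynomials $(1-\lambda^2/4)^m$ show that it is less than one.
\end{proof}

\begin{remark}
On the unit square, $\O_*=\O$ for $\bz=[1,0]^t$, whereas $\O_*$ is a single segment for the diagonal flow. The two trends in \cite{LS} thus occur on opposite sides of Theorem \ref{thm:dich}. The comparison is only qualitative, since the data in those experiments depend on $\eps$.
\end{remark}

\begin{remark}
Applying conjugate gradients to $\bS$ with the preconditioner $\widehat\bS_1$ does not remove the obstruction. For $\gamma=0$, the two limiting forms differ on a chord by $y(\ell)v(\ell)$. The preconditioned operator has the eigenvalue $(1+\tanh\ell)^{-1}$ with eigenfunction $\sinh s$. For a constant target and $\O_*\ne\O$, the spectral measure again has an absolutely continuous part, and the argument for \eqref{eq:lower} applies.
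\end{remark}

\section{An Asymptotically Exact Preconditioner}\label{sec:exact}

Let $\kappa$ be the weight of Lemma \ref{lem:ric}. On $V_h$ define $K_hv=\pi_h(\kappa v)$ and $R_h=L_h+K_h$. The quadratic forms of $\bS$ and $\widehat\bS_\kappa$ are $\|L_hv\|^2+\|v\|^2$ and $\|R_hv\|^2$.

\begin{algorithm}
\caption{One application of the preconditioner \eqref{eq:new}}\label{alg}
\begin{algorithmic}[1]
\STATE Solve $R_h^*w_h=\pi_hf+K_h\pi_hg$.
\STATE Solve $R_hy^\sharp=\pi_hg-w_h$.
\STATE Return $y^\sharp$ and $p^\sharp=w_h+K_hy^\sharp$.
\end{algorithmic}
\end{algorithm}

The output of Algorithm \ref{alg} satisfies
\[
R_h^*R_hy^\sharp=L_h^*\pi_hg-\pi_hf,\qquad p^\sharp+L_hy^\sharp=\pi_hg.
\]
The first identity is the Schur complement equation with $\widehat\bS_\kappa$ in place of $\bS$. The second gives $L_h(y_h-y^\sharp)=p^\sharp-p_h$. Hence the algebraic error
\[
e_h=\|p_h-p^\sharp\|+\|y_h-y^\sharp\|
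\]
is equivalent to the $\bS$-norm of $y_h-y^\sharp$, and to the residual of $(p^\sharp,y^\sharp)$ in the norm of Section \ref{sec:minres}.

\subsection{Robustness}

The weight vanishes at the outflow boundary, so the mass term alone no longer controls $\|v\|$.

\begin{theorem}\label{thm:robust}
Assume {\rm(B)}. For all $0\le\eps\le1$, $0<\beta\le1$ and $h$,
\begin{equation}\label{eq:equiv}
c\,\bS\le\widehat\bS_\kappa\le(1+\|\kappa\|_\infty^2)\,\bS\le2\,\bS,
\end{equation}
with $c$ independent of these parameters. If $\mu$ is constant and $\delta\le\nu$, then also $\widehat\bS_\kappa\ge\big(1-C(\delta/\nu)^{1/2}\big)\bS$.
\end{theorem}

\begin{proof}
The upper bound is the Cauchy--Schwarz inequality. Since $\|L_hv\|\le\|R_hv\|+\|v\|$, the lower bound reduces to $\|v\|\lesssim\|R_hv\|$.

Let $Q=(R_hv,v)$, $\psi=\min(\tau,\nu)$ and $\Sigma=\{\tau<\nu\}$. Then $-\bz\cdot\nabla\psi=1_\Sigma$ a.e. By \eqref{eq:kbound} and \eqref{eq:coer},
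\[
\nu|v|_h^2+(\kappa v,v)+\|K_hv\|^2+(\psi v,v)+\|v\|^2_{\O\setminus\Sigma}\lesssim Q.
\]
We distinguish three cases, with a constant $c_1\le1$ that is fixed in the first.

Suppose $\max(h,\eps)\le c_1\nu$. Since $\psi\le\nu$, we have $a_h(v,\pi_h(\psi v))\le\|L_hv\|\|v\|$. Then \eqref{eq:wcoer} gives
\[
\|v\|_\Sigma^2\lesssim\big(\|R_hv\|+Q^{1/2}+h\|v\|\big)\|v\|,
\]
with a constant independent of $c_1$. We choose $c_1$ so that the last term can be absorbed by $\|v\|^2$.

Suppose $\eps\ge c_1\nu$. By \eqref{eq:wid}, the definition of $a_h^{\rm ar}$ and a trace inequality,
\[
\tfrac12\|v\|_\Sigma^2\le a_h^{\rm ar}(v,\psi v)\lesssim(\psi v,v)+\nu\eps^{-1/2}|v|_h\|v\|\lesssim Q+Q^{1/2}\|v\|.
\]

Suppose $h\ge c_1\nu$. Each element contains a disc whose radius and distance to $\partial\O$ are both at least $ch$. On this disc $\tau\gtrsim h$, so $\kappa\gtrsim1$. Equivalence of norms on polynomials gives $\|v\|^2\lesssim(\kappa v,v)\le Q$.

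In all cases Young's inequality yields $\|v\|^2\lesssim Q+\|R_hv\|\|v\|\le2\|R_hv\|\|v\|$.

For the last statement we apply \eqref{eq:wcoer} with $\psi=\kappa$ and $\Lambda\lesssim1/\nu$ (Remark \ref{rem:explicit}). The Riccati equation gives
\[
2(L_hv,K_hv)\ge\|v\|^2-\|\kappa v\|^2-C\big(\delta^{1/2}|v|_h+h\|v\|\big)\|v\|.
\]
Also $\|K_hv\|^2\ge\|\kappa v\|^2-C(h/\nu)^2\|v\|^2$ and $\nu|v|_h^2\lesssim\|L_hv\|\|v\|$. Expanding $\|R_hv\|^2$ completes the proof.
\end{proof}

\subsection{Asymptotic exactness}

\begin{theorem}\label{thm:exact}
Assume {\rm(A)} or {\rm(B)}, and fix $\beta$.
\begin{itemize}
\item[(i)] For all $f,g\in\LT$, $e_h\to0$ as $\delta\to0$.
\item[(ii)] Let $0\le\chi\in L_\infty(\O)$. Suppose that, along some sequence with $\delta\to0$, Algorithm \ref{alg} with $\chi$ in place of $\kappa$ is well defined and gives $e_h\to0$ for $g=0$ and every $f\in\LT$. Then $\chi=\kappa$ a.e.
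\end{itemize}
\end{theorem}

\begin{proof}
(i) The operators $R_h^{-1}$ are uniformly bounded, by \eqref{eq:coer} under (A) and by Theorem \ref{thm:robust} under (B). Let $(p,y)$ solve \eqref{eq:limit}, let $w=p-\kappa y$, and set
\[
\hat y=G_h(L+I)y,\qquad \hat p=G_h^*(L^*+I)p,\qquad \hat w=G_h^*(L^*+I)w.
\]
By Lemma \ref{lem:strong},
\[
\eta:=\|y-\hat y\|+\|p-\hat p\|+\|w-\hat w\|+\|g-\pi_hg\|\to0.
\]
We have $L_h\hat y=\pi_h(Ly+y-\hat y)$, and likewise for $\hat p$ and $\hat w$. So $(\hat p,\hat y)$ satisfies \eqref{eq:disc} up to a residual of norm $O(\eta)$. By \eqref{eq:dec},
\begin{align*}
R_h^*\hat w&=\pi_h\big(f+\kappa g+(1-\kappa)(w-\hat w)\big),\\
R_h\hat y&=\pi_h\big(g-w+(1-\kappa)(y-\hat y)\big).
\end{align*}
Comparison with Steps 1 and 2 gives $\|w-w_h\|\lesssim\eta$ and then $\|y-y^\sharp\|\lesssim\eta$. Moreover
\begin{equation}\label{eq:pdiff}
\pi_hp-p^\sharp=\pi_h\big(w-w_h+\kappa(y-y^\sharp)\big),
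\end{equation}
and $\|p-\pi_hp\|\le\|p-\hat p\|$. Altogether,
\begin{equation}\label{eq:eta}
\|p-p_h\|+\|y-y_h\|+\|p-p^\sharp\|+\|y-y^\sharp\|\lesssim\eta.
\end{equation}

(ii) Let $R_h$, $y^\sharp$ and $p^\sharp$ now refer to $\chi$. By the hypothesis and \eqref{eq:eta}, $y^\sharp\to y$ and $p^\sharp\to p=-Ly$. Therefore $R_hy^\sharp=\pi_h(\chi y^\sharp)-p^\sharp\to(L+\chi)y$. Passing to the limit in $\|R_hy^\sharp\|^2=-(f,y^\sharp)$ gives
\[
\|(L+\chi)y\|^2=-(f,y)=\|Ly\|^2+\|y\|^2=\|(L+\kappa)y\|^2.
\]
As $f$ varies, $y$ runs through $D(L^*L)$, which is dense in $D(L)$ in the graph norm. With $\bar L=L+\frac12(\chi+\kappa)$ it follows that $(\bar Lv,(\chi-\kappa)v)=0$ for all $v\in D(L)$.

Hence $((\chi-\kappa)v(t),v(t))$ is constant along $v(t)=e^{-t\bar L}v$. This semigroup has the form \eqref{eq:semi}, with a larger reaction and rescaled time. By \eqref{eq:liou} it decays exponentially under (A) and vanishes after a finite time under (B). Thus $((\chi-\kappa)v,v)=0$ on a dense set, and $\chi=\kappa$.
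\end{proof}

\begin{remark}\label{rem:notunif}
The convergence in (i) cannot in general be uniform in the data. Take $\bz=[1,0]^t$, $0\neq\phi\in C_c^\infty(\O)$ and $v=\phi\cos(\eps^{-1/2}x_2)$. With $L_\eps=L-\nu\eps\Delta$, the norms $\|L_\eps v\|$ stay bounded as $\eps\to0$, while
\[
\|(L_\eps+\kappa)v\|^2-\|L_\eps v\|^2-\|v\|^2\to\nu(\kappa\phi,\phi)>0.
\]
On meshes that resolve these functions, the spectrum of $\widehat\bS_\kappa^{-1}\bS$ does not shrink to $\{1\}$.
\end{remark}

\begin{remark}\label{rem:sweep}
Suppose that the mesh has a downwind ordering, as it does for constant $\bz$ \cite{LR}. For $\eps=0$, Steps 1 and 2 are one backward and one forward sweep. For $\eps>0$, a block Gauss--Seidel sweep from zero inverts an operator that differs from $R_h$, or from $L_h+I$, by $O(\eps h^{-2})$ in norm. So Lemma \ref{lem:res} and Theorem \ref{thm:exact}(i) remain true with single sweeps in place of exact solves, provided that $\eps/h^2\to0$.
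\end{remark}

\subsection{Accuracy of two sweeps}

We now run Algorithm \ref{alg} without diffusion, so $\eps$ is set to zero in $a_h$ and $|\cdot|_h$. Put
\[
\trinorm{v}^2=\|v\|^2+\nu|v|_h^2,\qquad\Theta(u)^2=\|u-\pi_hu\|^2+\nu\sum_T\|u-\pi_hu\|^2_{\partial T}.
\]
The standard projection estimates give
\begin{equation}\label{eq:theta}
\Theta(u)\lesssim\big(\beta^{1/4}h^{k+1/2}+h^{k+1}\big)\Big(\sum_T|u|^2_{H^{k+1}(T)}\Big)^{1/2}.
\end{equation}
This is the rate obtained in \cite{LS} for the exact DG solution in the convection-dominated case.

\begin{theorem}\label{thm:acc}
Assume {\rm(B)}. Let $(p,y)$ solve \eqref{eq:opt} if $\eps>0$ and \eqref{eq:limit} if $\eps=0$, and suppose that $p,y,\kappa y\in H^1(\O)$. Then Algorithm \ref{alg} without diffusion satisfies
\begin{align*}
\|p-p^\sharp\|+\trinorm{y-y^\sharp}\lesssim{}&\Theta(p)+\Theta(y)+\Theta(\kappa y)+\|g-\pi_hg\|\\
&+\nu\eps\big(\|\Delta p\|+\|\Delta y\|\big),
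\end{align*}
uniformly in $\eps$, $\beta$ and $h$. The last term is absent for $\eps=0$.
\end{theorem}

\begin{proof}
We first show that, for $z\in V_h$,
\begin{equation}\label{eq:infsup}
\trinorm{z}\lesssim\sup_{0\neq v\in V_h}\frac{(R_hz,v)}{\trinorm{v}}.
\end{equation}
For $v=(R_h^*)^{-1}z$, Theorem \ref{thm:robust} and \eqref{eq:coer} give $\trinorm{v}\lesssim\|z\|$, and $(R_hz,v)=\|z\|^2$. So the supremum controls $\|z\|$. The choice $v=z$ then controls $\nu^{1/2}|z|_h$. The same argument applies to $R_h^*$.

The pair $(p,y)$ solves \eqref{eq:limit} with the data $f+\nu\eps\Delta p$ and $g+\nu\eps\Delta y$. The functions $y$ and $w=p-\kappa y$ belong to $H^1(\O)$ and vanish on $\Gamma_-$ and $\Gamma_+$, respectively. Hence $\nu a_h(y,v)=(Ly,v)$ and $\nu a_h(v,w)=(L^*w,v)$ for $v\in V_h$. By \eqref{eq:dec},
\begin{align*}
(R_h^*(\pi_hw-w_h),v)={}&\nu a_h(v,\pi_hw-w)+(\kappa(\pi_hw-w),v)\\
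&+\big(\kappa(g-\pi_hg)+\nu\eps(\Delta p+\kappa\Delta y),v\big),\\
(R_h(\pi_hy-y^\sharp),v)={}&\nu a_h(\pi_hy-y,v)+\big(\kappa(\pi_hy-y)+w_h-w+\nu\eps\Delta y,v\big).
\end{align*}
We apply \eqref{eq:bdd} and \eqref{eq:infsup} to the first identity and use $\Theta(w)\le\Theta(p)+\Theta(\kappa y)$. This bounds $\|w-w_h\|$. The second identity then bounds $\trinorm{y-y^\sharp}$, and \eqref{eq:pdiff} bounds $\|p-p^\sharp\|$.
\end{proof}

For constant coefficients the regularity assumptions can be verified from the data.

\begin{corollary}\label{cor}
Let $\bz\ne0$ and $\gamma\ge0$ be constant, and fix $\beta$.
\begin{itemize}
\item[(i)] Suppose that $f,g$ are Lipschitz and that no side of $\O$ is parallel to $\bz$. Then Algorithm \ref{alg}, with the diffusion retained, gives $e_h\lesssim(\eps+h)^{1/2}$.
\item[(ii)] Suppose that $f,g\in C^\infty(\overline\O)$ and that the chords through the vertices of $\O$ are unions of mesh edges. For $\eps=0$, two sweeps give $e_h\lesssim h^{k+1/2}$, and the $L_2$ error against the solution of \eqref{eq:limit} is $O(h^{k+1/2})$.
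\item[(iii)] Under the hypotheses of both {\rm(i)} and {\rm(ii)}, the output in {\rm(ii)} approximates the solution of \eqref{eq:opt} with an $L_2$ error $O(h^{k+1/2}+\eps^{1/2})$ for all $0<\eps\le1$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $(p,y)$ solve \eqref{eq:limit}. The chords through the vertices cut $\O$ into finitely many strips. On each strip $\tau$ and $\tau_-$ are affine, and $\kappa$ is smooth by Remark \ref{rem:explicit}. Integrating \eqref{eq:dec} along the chords shows that $w$, $y$, $\kappa y$ and $p$ are Lipschitz for Lipschitz data. For smooth data they are smooth on each closed strip.

In case (i), $\tau y=\tau_-p=\tau_-w=0$ on $\partial\O$. Lemma \ref{lem:rate} and its adjoint version give $\eta\lesssim\delta^{1/2}$ in \eqref{eq:eta}.

In case (ii), Theorem \ref{thm:acc} and \eqref{eq:theta} bound the error of $(p^\sharp,y^\sharp)$. For $(p_h,y_h)$ we argue as in \cite[Theorem 4.1]{LS}. Put $z_p=p_h-\pi_hp$ and $z_y=y_h-\pi_hy$, and test the two error equations with $z_p+z_y$ and $z_p-z_y$. Then \eqref{eq:coer} and \eqref{eq:bdd} give $\trinorm{z_p}+\trinorm{z_y}\lesssim\Theta(p)+\Theta(y)$. The triangle inequality bounds $e_h$.

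For (iii), let $h\to0$ in \eqref{eq:eta} with $\eps>0$ fixed. The DG solutions converge to the solution of \eqref{eq:opt}, which is therefore within $O(\eps^{1/2})$ of $(p,y)$. Now apply (ii).
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

For constant coefficients, the work left to MINRES in the convective limit comes from eigenvalues that move with the length of the streamline. The weight $\kappa$ records the remaining travel time at each point and makes the limiting factorization exact. Under \eqref{eq:const} and the hypotheses of Corollary \ref{cor}(i), with nonzero data, one application of \eqref{eq:new} reaches a residual for which MINRES with \eqref{eq:pw} and zero initial guess needs at least $c|\log(\eps+h)|$ iterations. The weight is independent of $\eps$, the mesh and the data, so it is computed once.

Our results are theoretical, and we report no computations. They concern exact inner solves, or single sweeps when $\eps\ll h^2$, and they do not address the quality of the multigrid inner solver that is left open in \cite{LS}. We have proved robustness in $\beta$ only under (B), and the convergence rates of MINRES only for constant coefficients. We do not know whether \eqref{eq:equiv} holds uniformly in $\beta$ for every Lipschitz field under (A).

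\end{document}
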